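\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Ybar}{\bar{Y}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{\bfseries When Repetition Harm Persists:\\ Thresholds at Every Count for the IID Posterior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The posterior that tabular foundation models are trained to approximate counts a repeated input once per reading, so extra readings can raise its error. How many readings are too many? Liu et al.\ (2026) showed that $r$ readings are worse than one when $r(r-1)$ exceeds an explicit ratio $\eta$. Their result requires a fixed finite set of counts, a twice differentiable target, and a Gaussian covariate cue whose strength $t$ is tied to the noise variance $\nu$. We expand the risk and its increments uniformly over counts up to order $1/t$, for general weakly informative covariates and with no relation between $t$ and $\nu$. In their cue model, under a continuity condition, the threshold then holds at all counts simultaneously when $\nu\le\delta t$. The best of all counts is asymptotic to $(\eta/2)^{1/3}$ when $t^2\ll\nu\le\delta\sqrt t$. Both upper limits on $\nu$ have the optimal order, and continuity cannot be dropped. At fixed noise we find the limit of the entire risk curve. Finally, for a class of priors containing their example, one square-integrable weak derivative is necessary and sufficient for the expansion.
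\end{abstract}

\section{Introduction}

A prior-data fitted network predicts from a table by imitating a Bayesian posterior, usually one that regards the rows as independent draws \citep{muller2022,hollmann2025}. A replicated experiment violates that premise. Its inputs, or \emph{sites}, are chosen once, and several \emph{readings} are taken at each. With $r$ readings per site, the IID posterior raises the covariate likelihood to the power $r$.

\citet{liu2026} found that repeated readings degrade several trained models, and proved that they can degrade the exact IID posterior too. They split the change in risk into a measurement gain and a mismatch cost. Their principal quantitative result, the local threshold law (their Proposition~3), evaluates the gain as a multiple of $1-1/r$ and the cost as a multiple of $(r-1)^2$. It is a low-noise limit at fixed $r$, and they caution that it gives no information about counts that grow as the noise shrinks. Indeed, a bounded target has bounded risk, so the quadratic cost must eventually be wrong. Their experiments go up to $r=256$. We therefore ask:
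\begin{center}
\fbox{\parbox{0.85\linewidth}{\centering\textit{Which counts, among all $r\ge2$, are worse than a single reading, and which count is best?}}}
\end{center}

We first let the count grow (Section~\ref{sec:growing}). Let $t$ measure how informative the covariates are, and let $\nu$ be the mean noise variance. For $r=O(1/t)$ the cost is an explicit function $\Phi((r-1)t)$, whose quadratic term is the known one. We obtain both thresholds of \citet{liu2026} uniformly for $r$ up to a small multiple of $1/t$. This needs neither their Gaussian cue nor their relation $t\propto\sqrt\nu$, and it needs no second derivatives or Fisher information.

We then remove the bound on the count in their cue model (Section~\ref{sec:all}). The cost need not be monotone, and $\Phi$ can decay to zero. Under a continuity condition, however, the cost stays above a multiple of $t$ at every large count. Harm therefore persists when $\nu\ll t$, a range that contains theirs. An example shows that it can disappear at $\nu=4t$. Finally, we identify the smoothness that the law requires and give its form for non-Gaussian readings (Section~\ref{sec:limits}).

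The model, the gain--cost decomposition and the leading constants are due to \citet{liu2026}. Their separate invariance theorem for attention networks concerns exact copies of rows and plays no role here. Powered likelihoods have been studied as a remedy for misspecification \citep{grunwald2017}, and in large samples the power has little effect on the posterior mean or on prediction \citep{ray2023,mclatchie2024}. In our problem the number of sites is fixed and the power is unbounded. Our estimate of the gain is a nonlinear version of the small-noise results of \citet{wu2011} and \citet{barletta2025}. To compare consecutive counts we compare the laws of their sufficient statistics, an idea used for sample amplification by \citet{axelrod2022}.

\section{Setup and the Local Threshold Law}
\label{sec:setup}

\textbf{Tasks and readings.}
Let $\theta$ be the task and let $X$ collect all covariate information, including the $m$ sites and the query. Both take values in standard Borel spaces. They determine the vector $T\in\R^m$ of site values and the query target $G$, with $|G|\le M$. The readings are
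\[
Y_{ij}=T_i+\sqrt{\nu Z}\,\epsilon_{ij}.
\]
Here the $\epsilon_{ij}$ are standard Gaussian, $Z>0$ has a fixed law with $\E Z=1$, and $(\theta,X)$, $Z$ and the $\epsilon_{ij}$ are independent. The variance factor $Z$ is unobserved. The table $D_r$ consists of $X$ and the readings with $j\le r$.

\textbf{Weakly informative covariates.}
For $0<t\le1$, the law $P_t$ of $(\theta,X)$ has density $L_t=e^{t\xi_t}$ with respect to a fixed law $P_0$. This is the covariate likelihood that repetition overcounts. Throughout we assume:
\begin{itemize}
\item[(A1)] $|\xi_t|\le\Xi(X)$, where $\E_0e^{c\Xi}<\infty$ for all $c$, and $\xi_t\to\xi$ in $P_0$-probability as $t\downarrow0$.
\end{itemize}
For example, the sites may be independent draws from $p_\theta(x)\propto p_0(x)e^{th_\theta(x)}$, for any uniformly bounded family $h_\theta$ and any prior on $\theta$.

The \emph{cue model} of \citet{liu2026} is another example. There $X=(\cX,V)$ and $V=tH+N_0$, where $H$ is a bounded task variable and $N_0$ is an independent standard Gaussian. The joint law of the task and the other covariates $\cX$ does not depend on $t$. Thus $\xi_t=VH-tH^2/2$ and $\xi=VH$.

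\textbf{Two prediction rules.}
The correct posterior mean and the IID posterior mean are
\[
z_r=\frac{\E_0[GL_t\mid D_r]}{\E_0[L_t\mid D_r]},\qquad
a_r=\frac{\E_0[GL_t^r\mid D_r]}{\E_0[L_t^r\mid D_r]}.
\]
We study $R_r=\E_t(a_r-G)^2$. Put $g_t=\E_t[G\mid T,X]$ and $g=g_0$. Orthogonality of conditional expectations gives
\begin{equation}
\label{eq:split}
R_r=R^*_t+e_r+\cC_r,\qquad
R_t^*=\E_t(G-g_t)^2,\quad e_r=\E_t(z_r-g_t)^2,\quad \cC_r=\E_t(a_r-z_r)^2 .
\end{equation}
The measurement error $e_r$ is nonincreasing in $r$, and $\cC_r$ is the mismatch cost, with $\cC_1=0$.

\textbf{The cost profile and the gain constant.}
For $s\ge0$ define
\[
\Psi(s)=\frac{\E_0[Ge^{s\xi}\mid T,X]}{\E_0[e^{s\xi}\mid T,X]},\qquad
\Phi(s)=\E_0\{\Psi(s)-g\}^2,\qquad
C_0^2=\E_0\big[\Cov_0(G,\xi\mid T,X)^2\big],
\]
with $C_0\ge0$. Since $\Psi'$ is a covariance bounded by $M\Xi$, we have $\Phi'(s)=\{2C_0^2+o(1)\}s$ as $s\downarrow0$.

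Let $\zeta=\sqrt Z N$, where $N$ is an independent standard Gaussian vector in $\R^m$. For a version of $g$ defined at all site values, put $\Delta_v=v^{-1/2}\{g(T+\sqrt v\zeta,X)-g(T,X)\}$.
\begin{itemize}
\item[(A2)] Under $P_0$, $T$ has a Lebesgue density given $X$. For some vector $\nabla g(T,X)$ with $K=\E_0|\nabla g|^2<\infty$, we have $\Delta_v\to\nabla g\cdot\zeta$ in $L^2(P_0)$ as $v\downarrow0$.
\item[(A2+)] In addition, $\Delta_v$ stays bounded in $L^q(P_0)$ as $v\downarrow0$, for some $q>2$.
\end{itemize}
By Rademacher's theorem and dominated convergence, (A2) holds for any density if $g$ is Lipschitz in $T$, uniformly in $X$. Then (A2+) holds if $Z$ has a moment of order above one. When $K,C_0>0$ we write
\[
\eta=\frac{K\nu}{C_0^2t^2},
\]
and we fix $s_0>0$ such that $\Phi'(s)\ge C_0^2s$ on $[0,s_0]$.

\textbf{What is known.}
In the cue model with $t=\lambda\sqrt\nu$, for fixed $r$ and $\nu\downarrow0$, \citet{liu2026} prove
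\begin{equation}
\label{eq:local}
R_r-R_1=C_0^2t^2(r-1)^2-K\nu(1-1/r)+o(\nu).
\end{equation}
They assume that $T$ has a differentiable density with finite Fisher information, that $g_t$ has two bounded derivatives, that these bounds have moments uniformly in $t$, and that $\E Z^2<\infty$. Their conditions at $t=0$ alone imply (A2+) (Appendix~\ref{app:compare}).

\section{When Repetition Hurts at Growing Counts}
\label{sec:growing}

The first result needs the site means to be precise, but not the individual readings. All proofs are in the appendices.

\begin{theorem}[Uniform risk expansion]
\label{thm:expansion}
Fix $\bar s<\infty$. Under (A2), as $t\to0$ and $\nu/r\to0$, uniformly over $1\le r\le\bar s/t$,
\begin{equation}
\label{eq:level}
R_r=R_t^*+\frac{K\nu}{r}+\Phi((r-1)t)+o\Big(\frac\nu r+r^2t^2\Big).
\end{equation}
Under (A2+), in the same limit,
\begin{equation}
\label{eq:step}
R_{r+1}-R_r=\Phi(rt)-\Phi((r-1)t)-\frac{K\nu}{r(r+1)}+o\Big(\frac\nu{r^2}+rt^2\Big).
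\end{equation}
\end{theorem}

Fixing $r$ and setting $t=\lambda\sqrt\nu$ recovers \eqref{eq:local}. The remainder in \eqref{eq:step} is $r$ times smaller than the one obtained by differencing \eqref{eq:level}. That precision is needed to decide whether one further reading helps when $r$ is large.

\begin{corollary}[Thresholds at growing counts]
\label{cor:growing}
Assume (A2) and $K,C_0>0$.
\begin{enumerate}
\item[(a)] For each $\varepsilon\in(0,1)$ there is $\delta>0$ such that, for all $t,\nu\le\delta$ and $2\le r\le s_0/t$,
\begin{equation}
\label{eq:threshold}
R_r<R_1\ \text{ if }\ r(r-1)\le(1-\varepsilon)\eta,\qquad
R_r>R_1\ \text{ if }\ r(r-1)\ge(1+\varepsilon)\eta .
\end{equation}
Under (A2+), the same statement compares $R_{r+1}$ with $R_r$ for $1\le r\le s_0/t$, with $r(r+1)(2r-1)$ in place of $r(r-1)$.
\item[(b)] Let $t\to0$ and $\eta\to\infty$ with $\nu$ bounded. Every minimizer of $R_r$ over $r\le s_0/t$ is $\{1+o(1)\}(\eta/2)^{1/3}$. The minimum is $R_t^*+\{3+o(1)\}(KC_0\nu t/2)^{2/3}$.
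\end{enumerate}
\end{corollary}

\section{When Repetition Harm Persists}
\label{sec:all}

This section concerns the cue model. Given $\cX$, let $\cS$ be the closed support of $(T,H)$ and let $\mu_T$ be the law of $H$ given $T$. We use one further condition.
\begin{itemize}
\item[(A3)] For almost every $\cX$, the function $\gamma(\tau,h)=\E_0[G\mid T=\tau,H=h,\cX]$ has a version that is continuous on $\cS$.
\end{itemize}

\subsection{At Low Noise One Threshold Governs Every Count}

For $r\gg1/t$, a typical cue drives the IID posterior to an extreme value of $H$. This may cost almost nothing, because $\gamma$ can equal $g$ there. The cost is kept positive by cues of size at most about $t+1/(rt)$. For these, the IID rule selects interior values of $H$ according to the cue noise, while the correct rule barely moves.

\begin{theorem}[Thresholds at every count]
\label{thm:all}
In the cue model, assume (A2), (A3) and $K,C_0>0$.
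\begin{enumerate}
\item[(a)] For each $\bar\nu<\infty$ there is $c>0$ such that, for all small $t$ and all $\nu\le\bar\nu$,
\[
\cC_r\ge c\Big(t+\frac1{rt}\Big)\qquad\text{for every }r\ge s_0/t .
\]
\item[(b)] For each $\varepsilon\in(0,1)$ there is $\delta>0$ such that \eqref{eq:threshold} holds for every $r\ge2$ whenever $t\le\delta$ and $\nu\le\delta t$.
\item[(c)] There is $\delta>0$ with the following property. If $t\to0$, $\eta\to\infty$ and $\nu\le\delta\sqrt t$, then eventually $R_r$ attains its minimum over all $r\ge1$, and every minimizer is $\{1+o(1)\}(\eta/2)^{1/3}$.
\end{enumerate}
Without (A3), parts (a) and (b) remain true for $r\le\bar\beta/t^2$, for any fixed $\bar\beta$.
\end{theorem}

Consider the scaling $t=\lambda\sqrt\nu$ of \citet{liu2026}, in which $\eta$ is constant, and suppose $\eta$ is not of the form $r(r-1)$. By part (b), there is a single noise level below which
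\[
\{r\ge2:R_r<R_1\}=\{r\ge2:r(r-1)<\eta\}.
\]
Under their hypotheses alone, the two sets agree on all counts up to any fixed multiple of $1/\nu$.

\subsection{At Fixed Noise Harm May Never Occur}

Formula \eqref{eq:local}, if extrapolated, predicts eventual harm whenever $C_0>0$. The correct criterion compares two bounded quantities. Write $e_r^0$ for $e_r$ at $t=0$, and put $\cB_r=e_1^0-e_r^0$. This gain increases to $\cB_\infty=e_1^0$.

\begin{proposition}[The risk curve at fixed noise]
\label{prop:fixed}
In the cue model, assume (A3). Suppose that $\{h:(T,h)\in\cS\}$ and $\supp\mu_T$ almost surely have the same minimum and the same maximum. For fixed $\nu>0$, as $t\to0$,
\[
\sup_{r\ge1}\big|R_r-R_1-\Phi((r-1)t)+\cB_r\big|\to0 .
\]
For small $t$, every $r\ge2$ beats one reading if $\sup\Phi<\cB_\infty$, and some $r$ of order $1/t$ is worse than one reading if $\sup\Phi>\cB_\infty$.
\end{proposition}

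The support condition holds, for instance, if $T$ and $H$ are independent given $\cX$. In the numerical example of \citet{liu2026}, the $\tanh T_i$ are independent and uniform on $[-1,1]$, $H$ is an independent fair sign, and $G=m^{-1/2}\sum_i\tanh T_i+H/2$. Then $\Phi(s)=\frac14\E_0\tanh^2(sV)$ increases to $1/4$. The total gain $\cB_\infty$ tends to $0$ as $\nu\to0$ and to $\operatorname{Var}g=1/3$ as $\nu\to\infty$. At high enough noise, with a weak enough cue, no count is harmful.

\section{The Assumptions and Their Limits}
\label{sec:limits}

\textbf{The noise ranges and the continuity condition are needed.}

\begin{proposition}[Sharpness]
\label{prop:sharp}
Each of the following occurs in some cue model with $K,C_0>0$ whose prior satisfies the regularity conditions of \citet{liu2026}.
\begin{enumerate}
\item[(a)] Condition (A3) holds. For $\nu=4t$ and small $t$, all sufficiently large counts beat one reading. For $\nu=4\sqrt t$ and small $t$, they beat every count up to $s_0/t$.
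\item[(b)] Condition (A3) fails. For $t=\lambda\sqrt\nu$ with $\eta>1$ and small $\nu$, all sufficiently large counts beat one reading.
\item[(c)] Given $\nu>0$ and $J\ge1$, the model satisfies (A3), and $R_r-R_1$ changes sign at least $J$ times for all small $t$.
\end{enumerate}
\end{proposition}

By (a), the orders $t$ and $\sqrt t$ in Theorem~\ref{thm:all} cannot be improved. The profile $\Phi$ in (c) is not monotone. Hence the rule for consecutive counts in Corollary~\ref{cor:growing}, unlike \eqref{eq:threshold}, does not extend to all $r$.

\textbf{One weak derivative is necessary and sufficient.}
The next result is an estimation counterpart of the description of Sobolev spaces by averaged differences \citep{bbm2001}. Its condition on the density holds when $\log p$ is Lipschitz, as in the example above.

\begin{theorem}[Exact smoothness requirement]
\label{thm:sobolev}
Consider the cue model with $\cX$ constant and $t=\lambda\sqrt\nu$. Suppose $T$ has a density $p$ such that $p(y)\ge\kappa p(x)$ whenever $|x-y|\le1$, for some $\kappa>0$. The following are equivalent:
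\begin{enumerate}
\item[(i)] $R_1-R_2=O(\nu)$ as $\nu\downarrow0$;
\item[(ii)] $g$ has a weak gradient with $\int|\nabla g|^2p<\infty$;
\item[(iii)] condition (A2) holds.
\end{enumerate}
\end{theorem}

For these priors, an expansion of the form \eqref{eq:local} with a finite gain constant therefore holds exactly when (ii) does.

\textbf{The factor $1-1/r$ is specific to Gaussian readings.}
For a general error law, let $\pi_r=\E\operatorname{Var}(\bar\epsilon_1\mid\epsilon_{1j}-\bar\epsilon_1,\ j\le r)$, where $\bar\epsilon_i$ is the mean error at site $i$. This is the variance of the location estimator of \citet{pitman1939}.

\begin{proposition}[Other error laws]
\label{prop:pitman}
Let $Z=1$ and let the $\epsilon_{ij}$ be IID with any known law of mean zero and variance one. Suppose $T$ has a density given $X$, and $g$ is Lipschitz in $T$, uniformly in $X$. For fixed $r$, as $t,\nu\to0$,
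\[
R_r-R_1=C_0^2t^2(r-1)^2-K\nu(1-\pi_r)+o(\nu+t^2).
\]
\end{proposition}

Always $\pi_r\le1/r$, and for $r\ge3$ equality holds only for Gaussian errors \citep{klr1965}. Gaussian readings thus give the smallest leading gain at a given variance.

\section{Discussion}

\textbf{Interpretation.}
The risk curve has three scales. Below $r\approx1/t$ it depends on the prior only through $K$ and $C_0$, to leading order. Around $1/t$ it follows $\Phi$, which can oscillate. In the cue model, beyond $1/t^2$ a cost of order at least $t$ remains under (A3), and it outweighs the whole measurement gain when $\nu\ll t$.

\textbf{Design implications.}
For large $\eta$, the best count is of order $\eta^{1/3}$, whereas harm begins only near $\eta^{1/2}$. A comparison with one reading will therefore miss a long range of counts that are already too large.

\textbf{Future directions.}
These results describe the exact IID posterior, and trained networks may depart from it. They are asymptotic in $t$, with constants that depend on the prior, and they leave the tie $r(r-1)=\eta$ undecided. We have not determined the analogue of Theorem~\ref{thm:all} for vector cues.

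\appendix

\section{Proofs for growing counts}

Put $v=\nu/r$. The vector of site means and the pooled sample variance can be written
\begin{equation}
\label{eq:suff}
\Ybar=T+\sqrt v\,\zeta,\qquad \widehat S=\nu Z\,\Gamma,\qquad \zeta=\sqrt ZN .
\end{equation}
Here $\Gamma$ is gamma distributed with shape and rate $\alpha=m(r-1)/2$, and $(\theta,X),Z,N,\Gamma$ are independent. For $r=1$ we omit $\widehat S$. By sufficiency we may replace $D_r$ by $O=(X,\Ybar,\widehat S)$. Equation~\eqref{eq:suff} also defines an experiment for every real $r\ge2$, and Lemmas~\ref{lem:consistent}--\ref{lem:tilt} cover these values. With $d(x)=x-1-\log x$, Chernoff's bound gives
\begin{equation}
\label{eq:chernoff}
\Pr\{\alpha\,d(\Gamma)\ge x\}\le2e^{-x}.
\end{equation}

We write $\av{u}=\E_0[u\mid O]$ and $W=\nabla g\cdot\zeta$, so that $\E_0W^2=K$. Norms are taken under $P_0$. The symbol $o_*(x)$ denotes a variable whose $L^p$ norm is $o(x)$ for every finite $p$. By (A1), $L_t=1+o_*(1)$. We prove uniform statements along arbitrary sequences of $(t,\nu,r)$, passing to subsequences when convenient.

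\subsection{Three approximations}

\begin{lemma}[Consistency]
\label{lem:consistent}
Let $1\le p<\infty$ and $v\to0$. If $u_n(\theta,X)\to u(\theta,X)$ in $L^p$, then $\av{u_n}\to\E_0[u\mid T,X]$ in $L^p$.
\end{lemma}
\begin{proof}
Conditional expectation is a contraction and $\av{u}=\av{\E_0[u\mid T,X]}$. It is therefore enough to show $\av{u}\to u$ for a family spanning a dense subspace of $L^p(\sigma(T,X))$. Take $u=f(T)k(X)$ with $f$ bounded and continuous and $|k|\le1$. Since $f(\Ybar)k(X)$ is a function of $O$, we have $\|\av{u}-u\|_p\le2\|f(T)-f(\Ybar)\|_p\to0$.
\end{proof}

\begin{lemma}[Measurement error]
\label{lem:gain}
Under (A2), $v^{-1/2}(\av{G}-g)\to W$ in $L^2$ as $v\to0$. Under (A2+), the convergence holds in $L^p$ for every $p<q$.
\end{lemma}
\begin{proof}
We have $\av{G}=\av{g}=g(\Ybar,X)-\sqrt v\av{\Delta_v}$. Hence $v^{-1/2}(\av{G}-g)=\Delta_v-\av{\Delta_v}$, and we must show $\av{W}\to0$ in $L^2$. Now $O$ is a function of $(X,\Ybar,Z)$ and the independent variable $\Gamma$. So it suffices to show $\E_0[W\mid X,\Ybar,Z]\to0$ in $L^2$.

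Let $p_X$ be the density of $T$ given $X$. Because $\E[\zeta\mid Z]=0$,
\begin{align*}
\E_0\big|\E_0[\zeta\mid X,\Ybar,Z]\big|
&=\E_0\int\big|\E_0[\zeta\,p_X(y-\sqrt v\zeta)\mid X,Z]\big|\,dy\\
&\le\E_0\Big[|\zeta|\int|p_X(y-\sqrt v\zeta)-p_X(y)|\,dy\Big].
\end{align*}
This tends to zero by continuity of translation in $L^1$ and dominated convergence. Conditional expectations of $\zeta$ have uniformly integrable squares, so $\E_0[\zeta\mid X,\Ybar,Z]\to0$ in $L^2$.

Approximate $\nabla g$ in $L^2$ by a bounded $u(T,X)$ that is continuous in $T$. By independence, $u(T,X)\cdot\zeta$ approximates $W$ in $L^2$. By dominated convergence it differs from $u(\Ybar,X)\cdot\zeta$ by $o(1)$ in $L^2$. The conditional expectation of the latter tends to zero by the previous paragraph. This proves the first claim.

Under (A2+), $\Delta_v-\av{\Delta_v}$ is bounded in $L^q$, and $W\in L^q$ by Fatou's lemma. Interpolation gives the second claim.
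\end{proof}

For $u\ge0$ define
\[
a(u)=\frac{\av{Ge^{u\xi_t}}}{\av{e^{u\xi_t}}},\qquad
\Psi_t(u)=\frac{\E_0[Ge^{u\xi_t}\mid T,X]}{\E_0[e^{u\xi_t}\mid T,X]} .
\]
Then $z_r=a(t)$, $a_r=a(rt)$ and $g_t=\Psi_t(t)$. As in \citet{liu2026}, we differentiate the tilted means. The first derivatives of $a$, $\Psi_t$ and $\Psi$ are covariances, bounded by $M\Xi$. Their second derivatives are mixed third central moments, bounded by $2M\Xi^2$. In particular, uniformly in all $r$ and $\nu$,
\begin{equation}
\label{eq:crude}
\cC_r=O((r-1)^2t^2),\qquad \big|\sqrt{e_r}-\sqrt{e_r^0}\big|=O(t).
\end{equation}
For the second bound, compare $L_t^{1/2}(z_r-g_t)$ with $\av{G}-g$ in $L^2$, using $\|L_t^{1/2}-1\|_2=O(t)$.

\begin{lemma}[Tilted means]
\label{lem:tilt}
Let $t\to0$ and $v\to0$ with $rt\le\bar s$. Put $s=(r-1)t$ and $U=\Psi(s)-g$, so that $|U|\le sM\Xi$. Then
\[
a_r-z_r=U+o_*(s),\qquad a'(rt)=\Psi'(s)+o_*(1),
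\]
and $a(u)-\Psi_t(u)=\av{G}-g+o_*(u)$ for $u\in\{t,rt\}$.
\end{lemma}
\begin{proof}
Fix $u$. Apply Lemma~\ref{lem:consistent} to $e^{u\xi_t}$ times each of $1$, $G$, $\xi_t$ and $G\xi_t$. This gives $a'(u)\to\Psi'(u)$ in probability. Also $\Psi_t'(u)\to\Psi'(u)$ in probability by (A1). The bound on second derivatives makes both limits uniform on $[0,\bar s]$. The bound on first derivatives then yields
\[
\sup_{u\le\bar s}\big\{|a'(u)-\Psi'(u)|+|\Psi_t'(u)-\Psi'(u)|\big\}=o_*(1).
\]
The claims follow from $|\Psi'(t+u)-\Psi'(u)|\le2M\Xi^2t$ and the identities
\[
a_r-z_r=\int_0^sa'(t+u)\,du,\qquad a(u)-\Psi_t(u)=\av{G}-g+\int_0^u(a'-\Psi_t').\qedhere
\]
\end{proof}

\subsection{The risk and its increments}

\begin{proof}[Proof of Theorem~\ref{thm:expansion}]
\emph{The risk.} Lemma~\ref{lem:tilt} and H\"older's inequality give, without using (A2),
\begin{equation}
\label{eq:cost}
\cC_r=\E_0[L_t(a_r-z_r)^2]=\Phi(s)+o(s^2).
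\end{equation}
By Lemmas~\ref{lem:gain} and~\ref{lem:tilt}, $\|z_r-g_t-\sqrt vW\|_2=o(\sqrt v+t)$. The weight $L_t\mathbf 1\{t\Xi\le1\}$ is bounded and tends to one in probability. The event $t\Xi>1$ contributes at most $4M^2\E_0[e^{\Xi};\Xi>1/t]=o(t^2)$ to $e_r$. Hence
\begin{equation}
\label{eq:err}
e_r=Kv+o(v+t^2).
\end{equation}
Substituting in \eqref{eq:split} proves \eqref{eq:level}. It also proves \eqref{eq:step} for $r=1$.

\emph{Differentiation in the count.} Let $r\ge2$ be real. Given $T=\tau$ and $\nu Z=S$, the density of $(\Ybar,\widehat S)$ has the form
\[
f_r(y,\hat s\mid\tau,S)=c_r(\hat s)\,S^{-mr/2}\exp\Big\{-\frac{r|y-\tau|^2+m(r-1)\hat s}{2S}\Big\}.
\]
Differentiating its Gaussian and gamma factors gives the score
\[
\sigma:=r\,\partial_r\log f_r=\frac{m-|N|^2}{2}-\frac{r}{r-1}\,\alpha\{d(\Gamma)-\E\,d(\Gamma)\}.
\]
It has mean zero, is even in $N$, and is independent of $(\theta,X,Z)$. By \eqref{eq:chernoff}, each of its moments is bounded uniformly in $r\ge2$. Since $\E[N_1^2|N|^2]=m+2$,
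\begin{equation}
\label{eq:moments}
\E_0[U^2\sigma]=0,\qquad \E_0[UW\sigma]=0,\qquad \E_0[W^2\sigma]=-K .
\end{equation}

For fixed $y$ and $\hat s>0$, both $f_r$ and $\partial_rf_r$ are bounded in $(\tau,S)$, locally uniformly in $r$. Also $\xi_t$ is bounded given $X$. Thus $a_r$ is continuously differentiable in $r$ at each fixed value of $O$, and
\[
r\,\partial_ra_r=rt\,a'(rt)+\frac{\av{(G-a_r)e^{rt\xi_t}\sigma}}{\av{e^{rt\xi_t}}}
=rt\,a'(rt)+\av{w\{\Psi_t(rt)-a_r\}\sigma},
\]
where $w=\E_0[e^{rt\xi_t}\mid T,X]/\av{e^{rt\xi_t}}$. The second equality conditions on $(T,Z,O)$, which determines $\sigma$. We have $w\le e^{2\bar s\Xi}$. Along a subsequence on which $rt$ converges, Lemma~\ref{lem:consistent} gives $w=1+o_*(1)$.

Write $R_r$ as the integral of $(a_r-G)^2f_r$ against measures that do not depend on $r$. The bounds above show that the absolute $r$-derivative of this integrand has a locally bounded integral. By Fubini's theorem $R_r$ is absolutely continuous in $r$, with density given by
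\[
r\,\partial_rR_r=\E_t[(a_r-G)^2\sigma]+2\E_t[(a_r-G)\,r\,\partial_ra_r].
\]
In the first term we may replace $G$ by $g_t$. Indeed, $\E_t[(G-g_t)^2\sigma]=0$, and $G-g_t$ has mean zero given $(T,X,Z,N,\Gamma)$. In the second term we may replace $G$ by $z_r$, by conditioning on $O$. Therefore $r\,\partial_rR_r=I_1+I_2+I_3$, where
\begin{align*}
I_1&=\E_0[L_t(a_r-g_t)^2\sigma],\\
I_2&=2rt\,\E_0[L_t(a_r-z_r)a'(rt)],\\
I_3&=2\E_0[\av{L_t}(a_r-z_r)\,w\,\{\Psi_t(rt)-a_r\}\sigma].
\end{align*}

\emph{The three terms.} Fix $p\in(2,q)$. By Lemmas~\ref{lem:gain} and~\ref{lem:tilt},
\[
\|a_r-g_t-U-\sqrt vW\|_p+\|a_r-\Psi_t(rt)-\sqrt vW\|_p=o(\sqrt v+rt).
\]
The factors $L_t$, $\av{L_t}$ and $w$ are $1+o_*(1)$. H\"older's inequality and \eqref{eq:moments} give, up to errors $o(v+r^2t^2)$,
\begin{align*}
I_1&=\E_0[(U+\sqrt vW)^2\sigma]=-Kv,\\
I_2&=2rt\,\E_0[U\Psi'(s)]=rt\,\Phi'(s),\\
I_3&=-2\sqrt v\,\E_0[UW\sigma]=0 .
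\end{align*}
Thus $\partial_rR_r=t\Phi'((r-1)t)-K\nu/r^2+o(\nu/r^2+rt^2)$, uniformly. Apply this with $\bar s+1$ in place of $\bar s$, and integrate over $[r,r+1]$ to obtain \eqref{eq:step}.
\end{proof}

\subsection{Thresholds and the best count}

\begin{proof}[Proof of Corollary~\ref{cor:growing}]
(a) Let $t,\nu\to0$ with $2\le r\le s_0/t$. The cost $\Phi((r-1)t)$ is at least $C_0^2r^2t^2/8$, and the gain $K\nu(1-1/r)$ is at least $K\nu/2$. So \eqref{eq:level} gives
\[
R_r-R_1=\{1+o(1)\}\Phi((r-1)t)-\{1+o(1)\}K\nu(1-1/r).
\]
If $rt\to0$, the ratio of cost to gain is $\{1+o(1)\}r(r-1)/\eta$. If $rt$ stays away from zero, this ratio and $r(r-1)/\eta$ both tend to infinity. Hence no sequence can violate \eqref{eq:threshold} infinitely often.

For consecutive counts, $\Phi(rt)-\Phi((r-1)t)\ge C_0^2(2r-1)t^2/2$, so the remainder in \eqref{eq:step} is again a relative error. The ratio of its two leading terms is $\{1+o(1)\}r(r+1)(2r-1)/\eta$ if $rt\to0$. Both quantities diverge if $rt$ stays away from zero.

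(b) Put $r_\eta=(\eta/2)^{1/3}$. Then $r_\eta\to\infty$ and $r_\eta t\to0$. Whenever $r\to\infty$ and $rt\to0$, equation~\eqref{eq:level} reads
\begin{equation}
\label{eq:shape}
R_r-R_t^*=\{1+o(1)\}\frac{K\nu}{r_\eta}\Big(\frac1x+\frac{x^2}2\Big),\qquad x=r/r_\eta .
\end{equation}
Comparing with $\lceil r_\eta\rceil$, a minimizer $\hat r$ has $e_{\hat r}+\cC_{\hat r}=o(\nu)$. For any large fixed $r_0$, equation~\eqref{eq:err} and $t^2=o(\nu)$ give $e_{r_0}\ge K\nu/(4r_0)$ eventually. Since $e_r$ is nonincreasing, $\hat r\to\infty$. Then \eqref{eq:cost} and the choice of $s_0$ force $\hat rt\to0$. So \eqref{eq:shape} applies to $\hat r$. The function $1/x+x^2/2$ diverges at $0$ and $\infty$ and has its unique minimum $3/2$ at $x=1$. Finally, $3K\nu/(2r_\eta)=3(KC_0\nu t/2)^{2/3}$.
\end{proof}

\section{Proofs for unbounded counts}

We work in the cue model and condition on $\cX$. Lemma~\ref{lem:consistent} applies to the conditional prior. Let $\Pi$ be the posterior of $(T,H)$ given the readings but not the cue; it is supported on $\cS$. Write $a_r[x]$ and $z_r[x]$ for the two predictions at $V=x$. Then $a_r[x]$ is the mean of $\gamma$ under $\Pi$ reweighted by $\exp\{r(txh-t^2h^2/2)\}$. With $\phi$ the standard normal density,
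\begin{equation}
\label{eq:cueint}
\cC_r=\E\int\phi(x-tH)\,(a_r[x]-z_r[x])^2\,dx .
\end{equation}
The expectation is over the task and the readings, whose law does not involve $t$.

\subsection{Concentration under a large tilt}

The next lemma is a form of Laplace's method. It shows that an overcounted cue cannot overrule the readings.

\begin{lemma}
\label{lem:laplace}
Let $r\to\infty$ and $\nu\le\bar\nu$, and let $\ell\to\infty$ with $\ell=o(r)$. Let deterministic continuous functions $k_n$ converge to $k$, uniformly on a compact interval containing the range of $H$. Put $k^*=\max_{\supp\mu_T}k$. For each $\delta>0$, the posterior $\Pi$ reweighted by $e^{\ell k_n(h)}$ gives mass tending to one, in probability, to
\[
\{(\tau,h)\in\cS:\ |\tau-T|\le\delta,\ k(h)\ge k^*-\delta\}.
\]
\end{lemma}
\begin{proof}
Almost surely there is an interval $I$ with rational endpoints such that $\mu_T(I)>0$ and $k>k^*-\delta/2$ on $I$. For each of the countably many rational intervals, Lemma~\ref{lem:consistent} gives $\Pi(h\in I)\to\mu_T(I)$ in probability. Thus $1/\Pi(k>k^*-\delta/2)$ is bounded in probability. The reweighted mass of $\{k<k^*-\delta\}$ is at most $e^{-\ell(\delta/2-o(1))}/\Pi(k>k^*-\delta/2)$, which tends to zero.

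Reweighting multiplies any probability by at most $e^{O(\ell)}=e^{o(r)}$. For fixed $B$,
\begin{align*}
\E\big[\Pi(|\tau-\Ybar|>\delta/2);\ \widehat S\le B\big]
&=\Pr\{|T-\Ybar|>\delta/2,\ \widehat S\le B\}\\
&\le\Pr\{\Gamma\le1/2\}+\Pr\{2B|N|^2>r\delta^2/4\}.
\end{align*}
Both terms are exponentially small in $r$, the first by \eqref{eq:chernoff}. Moreover $\Pr\{\widehat S>B\}\le\bar\nu/B$. Letting $r\to\infty$ and then $B\to\infty$, we see that the reweighted mass of $\{|\tau-\Ybar|>\delta/2\}$ tends to zero in probability. Since $\Ybar\to T$, the lemma follows.
\end{proof}

\subsection{The lower bound on the cost}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
(a) Put $\omega=t+1/(rt)$ and $\beta=rt^2$. Take a sequence with $t\to0$, $\nu\le\bar\nu$ and $r\ge s_0/t$, so that $v\to0$. We may suppose that $\omega\to\omega_0\in[0,1/s_0]$ and $\beta\to\beta_0\in[0,\infty]$. It suffices to prove $\liminf\cC_r/\omega>0$.

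Since $C_0>0$, the event $\gamma(T,H)\ne g$ has positive probability. By Fatou's lemma we may fix a value of $\cX$ for which it has positive conditional probability. Substituting $x=\omega y$ in \eqref{eq:cueint} gives
\begin{equation}
\label{eq:scaled}
\frac{\cC_r}{\omega}=\E\int\phi(\omega y-tH)\,(a_r[\omega y]-z_r[\omega y])^2\,dy .
\end{equation}
For fixed $y$, Lemma~\ref{lem:consistent} gives $z_r[\omega y]\to g$ in probability. The weight defining $a_r[\omega y]$ is $\exp\{(\beta+1)yh-\beta h^2/2\}$.

\emph{Case $\beta_0<\infty$.} The weight converges uniformly in $h$. By Lemma~\ref{lem:consistent}, $a_r[\omega y]-g$ converges in probability to
\[
\psi(y)=\frac{\int\{\gamma(T,h)-g\}\,e^{(\beta_0+1)yh-\beta_0h^2/2}\,\mu_T(dh)}{\int e^{(\beta_0+1)yh-\beta_0h^2/2}\,\mu_T(dh)} .
\]
Fatou's lemma gives $\liminf\cC_r/\omega\ge\E\int\phi(\omega_0y)\psi(y)^2\,dy$. The numerator of $\psi$ is the Laplace transform of a compactly supported signed measure. It vanishes for almost all $y$ only if $\gamma(T,\cdot)=g$ holds $\mu_T$-almost everywhere. This fails with positive probability, so the lower bound is positive. This case does not use (A3), and it is the only case when $r\le\bar\beta/t^2$.

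\emph{Case $\beta_0=\infty$.} Here $\omega_0=0$. Choose $\kappa>0$ such that $F=\{|\gamma(T,H)-g|\ge3\kappa\}$ has positive probability. Choose $(\tau_0,h_0)$ in the support of the law of $(T,H)$ given $F$, and put
\[
B(\rho)=\{(\tau,h):|\tau-\tau_0|<\rho,\ |h-h_0|<\rho\}.
\]
By (A3), there is $\rho\in(0,1]$ such that $\gamma$ varies by at most $\kappa$ on $\cS\cap B(4\rho)$. The event $F'=F\cap\{(T,H)\in B(\rho)\}$ has positive probability.

Fix $y$ with $|y-h_0|<\rho$. Apply Lemma~\ref{lem:laplace} with $\ell=\beta=o(r)$, $\delta=\rho^2$ and
\[
k_n(h)=-\tfrac12(h-y)^2+yh/\beta,\qquad k(h)=-\tfrac12(h-y)^2 .
\]
Almost surely $H\in\supp\mu_T$, so $k^*\ge k(H)\ge-2\rho^2$ on $F'$. On $F'$, the set in the lemma therefore has $|h-y|\le\sqrt6\rho$ and $|\tau-\tau_0|<2\rho$, and it lies in $B(4\rho)$. Hence, on $F'$ and up to terms that vanish in probability,
\[
|a_r[\omega y]-\gamma(T,H)|\le\kappa,\qquad |a_r[\omega y]-z_r[\omega y]|\ge2\kappa .
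\]
Fatou's lemma in \eqref{eq:scaled} gives $\liminf\cC_r/\omega\ge8\phi(0)\rho\kappa^2\Pr(F')>0$.

(b) Corollary~\ref{cor:growing}(a) covers $r\le s_0/t$. Let $r>s_0/t$, and take $c$ from (a) with $\bar\nu=1$. For small $\delta$ we have $r(r-1)\ge s_0^2/(2t^2)\ge2\eta$, so only the second assertion of \eqref{eq:threshold} applies. By \eqref{eq:split} and \eqref{eq:err},
\[
R_r-R_1\ge\cC_r-e_1\ge ct-2K\nu-t^2\ge\{c-(2K+1)\delta\}t>0 .
\]

(c) Every $r>s_0/t$ has $R_r-R_t^*\ge ct$. By Corollary~\ref{cor:growing}(b), the minimum of $R_r-R_t^*$ over $r\le s_0/t$ is at most $\{3+o(1)\}(KC_0\delta/2)^{2/3}t$. For small $\delta$ this is eventually below $ct$. The global minimizers are then those of Corollary~\ref{cor:growing}(b).
\end{proof}

\subsection{Fixed noise}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
By \eqref{eq:crude}, $e_1-e_r-\cB_r\to0$ uniformly in $r$. It remains to show $\cC_r-\Phi((r-1)t)\to0$ along sequences on which $rt$ converges in $[0,\infty]$. If the limit is zero, both terms vanish by \eqref{eq:crude}. If it is positive and finite, then $v\to0$ and \eqref{eq:cost} applies.

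Suppose $rt\to\infty$. Fix $\cX$ and $x\ne0$, and let $h_x$ maximize $xh$ over $\supp\mu_T$. Apply Lemma~\ref{lem:laplace} with $\ell=rt$ and $k_n(h)=xh-th^2/2$. The sets in that lemma are compact. By the support condition they decrease to the single point $(T,h_x)$ as $\delta\downarrow0$. Hence $a_r[x]\to\gamma(T,h_x)$ in probability by (A3), while $z_r[x]\to g$. At $V=x$, the quantity $\Psi(s)$ is the mean of $\gamma(T,\cdot)$ under $\mu_T$ reweighted by $e^{sxh}$. It too tends to $\gamma(T,h_x)$ as $s\to\infty$. By dominated convergence, $\cC_r$ and $\Phi((r-1)t)$ have the same limit.

Lemma~\ref{lem:consistent} gives $\cB_r\uparrow\cB_\infty$. If $\Phi(s)>\cB_\infty$, the count $\lceil s/t\rceil$ is thus harmful for small $t$.

Suppose instead that $\sup\Phi<\cB_\infty$. Along sequences with $t\to0$ and $r\to\infty$, we have $\limsup(R_r-R_1)<0$. For fixed $r\ge2$ the limit is $-\cB_r\le-\cB_2$, so it remains to show $\cB_2>0$. Write $\E_0[G\mid D_1]=\hat g(X,Y_{\cdot1})$. If $\cB_2=0$, then by symmetry
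\[
\hat g(X,Y_{\cdot1})=\E_0[G\mid D_2]=\hat g(X,Y_{\cdot2})\quad\text{almost surely}.
\]
The pair $(Y_{\cdot1},Y_{\cdot2})$ has a positive density given $X$, so $\hat g$ depends only on $X$. Then, for all $u\in\R^m$,
\[
0=\E_0[(g-\hat g)e^{iu\cdot Y_{\cdot1}}\mid X]=\E_0[(g-\hat g)e^{iu\cdot T}\mid X]\;\E e^{-\nu Z|u|^2/2}.
\]
Uniqueness of Fourier transforms gives $g=\hat g$. Hence $\cB_\infty=0$, a contradiction.
\end{proof}

\section{Proofs for the limits of the assumptions}

\subsection{Three examples}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
We vary the cue in the example of \citet{liu2026}. Let $m=1$ and $Z=1$, and let $\tanh T$ be uniform on $[-1,1]$. Let $H$ be symmetric, bounded and independent of $T$. Put $G=\tanh T+\chi(H)$ with $\chi$ odd and bounded. Given $V$, the density of $T$ is $\frac12\cosh^{-2}$ and $g_t-\tanh T$ is constant, so their regularity conditions hold. We have $g=\tanh T$, $K=8/15$ and $C_0=|\E H\chi(H)|$.

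The posterior factorizes. Hence $e_r$ does not depend on $t$, $e_r\le\nu/r$, and $e_1\sim K\nu$ as $\nu\to0$. Also $\cC_r=\E_t\{j_r(V)-j_1(V)\}^2$, where $j_r(x)$ is the mean of $\chi(H)$ under the prior reweighted by $e^{-r(x-tH)^2/2}$. Finally, $j_1(V)=g_t-g=t\Psi'(0)+o_*(t)$, so $\E_tj_1(V)^2\sim C_0^2t^2$.

(a) Let $H$ be uniform on $\{\pm1,\pm3\}$ and $\chi(h)=h\mathbf 1\{|h|=1\}$, so that $C_0=1/2$. As $r\to\infty$, the reweighted prior concentrates on the atom nearest $x/t$. Thus $j_r(x)\to\operatorname{sign}(x)\mathbf 1\{|x|<2t\}$ for almost all $x$. By Cauchy--Schwarz,
\[
\lim_{r\to\infty}R_r-R_t^*=P_t(|V|<2t)+O(t^{3/2})=\{4/\sqrt{2\pi}+o(1)\}t,
\]
and $4/\sqrt{2\pi}<1.6$. If $\nu=4t$, then $R_1-R_t^*\sim32t/15$, which is larger. If $\nu=4\sqrt t$, Corollary~\ref{cor:growing}(b) gives $\min_{r\le s_0/t}R_r-R_t^*\sim3(8/15)^{2/3}t$, and $3(8/15)^{2/3}>1.9$.

(b) Keep $\chi$. Let $H$ be a fair sign with probability $1/2$ and uniform on $[-2,2]$ otherwise. Again $C_0=1/2$. For $x\ne\pm t$, the reweighted mass of the atoms tends to zero as $r\to\infty$, so $j_r(x)\to0$. Hence
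\[
\lim_{r\to\infty}R_r-R_1=\E_tj_1(V)^2-e_1=C_0^2t^2\{1-\eta+o(1)\}<0 .
\]

(c) For $0\le i\le J+1$, give the points $\pm i$ prior weight proportional to $\exp(-\sum_{l=1}^i\Lambda^l)$. For $i\ge0$, let $\chi(i)=1$ if $i$ is odd and $\chi(i)=0$ otherwise. Then $C_0>0$.

Fix $1\le j\le J+1$, $x>0$ and $s=\Lambda^{j+1/2}$. After reweighting by $e^{sxh}$, the ratio of the weights at $i$ and $i-1$ is $\exp(sx-\Lambda^i)$ for $i\ge1$. As $\Lambda\to\infty$, it tends to infinity for $i\le j$ and to zero for $i>j$. Negative atoms weigh less than the atom at zero. So the reweighted law concentrates on $j$. By symmetry in $x$ and bounded convergence, $\Phi(\Lambda^{j+1/2})\to\chi(j)^2$.

The number $\cB_\infty=\E\operatorname{Var}(\tanh T\mid Y_{11})$ lies in $(0,1/3]$ and does not depend on $\Lambda$. For large fixed $\Lambda$, the sign of $\Phi(\Lambda^{j+1/2})-\cB_\infty$ therefore alternates with $j$. Proposition~\ref{prop:fixed} transfers these signs to $R_r-R_1$ at $r=\lceil\Lambda^{j+1/2}/t\rceil$.
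\end{proof}

\subsection{The smoothness requirement}

\begin{proof}[Proof of Theorem~\ref{thm:sobolev}]
Here $g$ is a function of $T$ alone, and we take $|g|\le M$. The density $p$ is bounded above and away from zero on compact sets. Theorem~\ref{thm:expansion} shows that (iii) implies (i).

\emph{(i) implies (ii).} By \eqref{eq:crude}, $e_1-e_2=R_1-R_2+\cC_2=O(\nu)$. Hence $\sqrt{e_1}\le\sqrt{e_2}+O(\sqrt\nu)$. Let $f(\nu)$ be $\sqrt{e_1^0}$ at noise level $\nu$. The mean of two readings is a single reading at level $\nu/2$, so $\sqrt{e_2^0}\le f(\nu/2)$. Using \eqref{eq:crude} again,
\[
f(\nu)\le f(\nu/2)+C\sqrt\nu\qquad\text{for all small }\nu .
\]
Lemma~\ref{lem:consistent} gives $f(0+)=0$. Summing over $\nu,\nu/2,\nu/4,\dots$ yields $f(\nu)=O(\sqrt\nu)$.

Put $\delta=\sqrt\nu\le1$ and $\hat g(y)=\E_0[G\mid Y_{\cdot1}=y]$. The density of $\delta\zeta$ is at least $c\delta^{-m}$ on the ball of radius $2\delta$. Therefore
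\[
\int p(x)\,\delta^{-m}\int_{|y-x|\le2\delta}\{g(x)-\hat g(y)\}^2\,dy\,dx=O(\delta^2).
\]
For a coordinate vector $b$,
\[
\{g(x+\delta b)-g(x)\}^2\le2\{g(x+\delta b)-\hat g(y)\}^2+2\{g(x)-\hat g(y)\}^2 .
\]
Average over $|y-x|\le\delta$ and integrate against $p(x)$, using $p(x)\le p(x+\delta b)/\kappa$ in the first term. It follows that the quotients $\{g(\cdot+\delta b)-g\}/\delta$ are bounded in $L^2(p)$. Any weak limit point is the distributional derivative of $g$ in direction $b$.

\emph{(ii) implies (iii).} Translations by vectors of length at most one have norm at most $\kappa^{-1/2}$ on $L^2(p)$. They are strongly continuous, since continuous functions of compact support are dense. Condition on $\zeta=u$. If $\sqrt v|u|\le1$, then almost surely
\[
\Delta_v=\int_0^1\nabla g(T+x\sqrt v\,u)\cdot u\,dx .
\]
This has $L^2(p)$ norm at most $(K/\kappa)^{1/2}|u|$, and it converges to $\nabla g\cdot u$ in $L^2(p)$ as $v\to0$. If $\sqrt v|u|>1$, then $|\Delta_v|\le2M|u|$. Since $\E|\zeta|^2=m$, dominated convergence in $u$ gives (A2).
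\end{proof}

\subsection{Other error laws}

\begin{proof}[Proof of Proposition~\ref{prop:pitman}]
Let $\Upsilon=(\epsilon_{ij}-\bar\epsilon_i)_{i\le m,\,j\le r}$, and redefine $\zeta_i=\bar\epsilon_i-\E[\bar\epsilon_i\mid\Upsilon]$. The table generates the same $\sigma$-field as $(X,T+\sqrt\nu\zeta,\Upsilon)$. The pair $(\zeta,\Upsilon)$ is independent of $(\theta,X)$, and $\E[\zeta\mid\Upsilon]=0$. The covariance matrix of $\zeta$ is $\pi_rI_m$. Rademacher's theorem and dominated convergence give (A2) for this $\zeta$.

These are the only properties of the noise used in Lemmas~\ref{lem:consistent}--\ref{lem:tilt}. The lemmas thus hold with $v=\nu$, with $T+\sqrt\nu\zeta$ in place of $\Ybar$, and with $\Upsilon$ in place of $Z$. Now $\E_0W^2=K\pi_r$, so \eqref{eq:err} becomes $e_r=K\pi_r\nu+o(\nu+t^2)$, while \eqref{eq:cost} is unchanged. Since $\pi_1=1$, the claim follows from \eqref{eq:split}.
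\end{proof}

\subsection{Comparison with the earlier conditions}
\label{app:compare}

At $t=0$, the conditions of \citet{liu2026} include the following. Given $X$, the vector $T$ has a differentiable density $p$ with finite Fisher information $\mathcal I$, for which integration by parts is valid. The function $g$ has a $C^2$ extension with $|\nabla g|\le b_1$ and $\|\nabla^2g\|_{\mathrm{op}}\le b_2$. Moreover $\E_0[b_2^2+b_1^2\mathcal I]<\infty$ and $\E Z^2<\infty$. We show that these imply (A2+) with $q=4$.

Let $\tilde g$ be $g$ truncated to $[-M,M]$, which is another version of the same conditional mean. Since $\nabla g=0$ almost everywhere on $\{|g|=M\}$, the function $\tilde g$ is almost surely differentiable at $T$ with gradient $\nabla g(T)$. Condition on $X$ and integrate the divergence of the bounded Lipschitz field $\tilde g|\nabla g|^2\nabla g$ against $p$. This gives
\[
\E|\nabla g|^4\le M(m+2)b_2\,\E|\nabla g|^2+Mb_1\,\E\big[|\nabla g|^2|\nabla\log p|\big].
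\]
By Cauchy--Schwarz, $\E_0[|\nabla g|^4\mid X]\le M^2\{(m+2)b_2+b_1\sqrt{\mathcal I}\}^2$, which is integrable. Taylor's theorem gives
\[
|\tilde g(T+u)-\tilde g(T)|\le|\nabla g|\,|u|+\min\{2M,\ b_2|u|^2/2\}\le\big(|\nabla g|+\sqrt{Mb_2}\big)|u| .
\]
For the version $\tilde g$, the quotient $\Delta_v$ therefore converges almost surely to $\nabla g\cdot\zeta$. It is dominated by $(|\nabla g|+\sqrt{Mb_2})|\zeta|$, which lies in $L^4$. This proves (A2+).

\end{document}
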